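\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\K}{\mathcal{K}}
\newcommand{\pro}{\mathcal{P}}
\newcommand{\ont}{\mathcal{O}}
\newcommand{\KA}{\mathbf{KA}}
\newcommand{\Ent}{\mathit{Entailment}}
\newcommand{\prune}{\mathit{prune}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\runin}[1]{\medskip\noindent{\bf #1}\par}

\title{On the Cost of Forgetting Nogoods in Black-Box Solving\\ for Hybrid MKNF Knowledge Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conflict-driven solver for Hybrid MKNF knowledge bases obtains nogoods by calling an ontology reasoner. Kinahan, Killen, Wan, and You ask when these nogoods should be forgotten, so that few of them have to be tracked. We show that if the ontology is accessible only through entailment calls, then every way of forgetting can be exponentially costly. For each constant $k\ge 1$, there are tight knowledge bases with $n$ atoms and Horn ontologies of polynomial size that are decided with polynomially many calls by a solver that checks complete candidates, minimizes its nogoods, and keeps them all. Any algorithm that keeps only $n^k$ bits between calls needs $2^{\Omega(n^{1/5})}$ calls on them. The bound is unconditional and is not tied to a proof system. The algorithm may store anything, compute without limit, use randomness, and err with probability $1/3$.
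\end{abstract}

\section{Introduction}

Many applications need closed-world rules and an open-world ontology to be evaluated together. Hybrid MKNF knowledge bases (HMKNF-KBs) give such combinations a single semantics, under which each component can build on what the other derives \citep{motik}.

\citet{kinahan} bring conflict-driven solving \citep{gebser} to this formalism. Their solver, \emph{CDNL}, treats the ontology as a black box. It sends sets of atoms to a reasoner and records the answers as \emph{entailment nogoods}. The first challenge they name for an implementation is the management of these nogoods. Few of them should be tracked at any time, so a policy is needed for deciding which to forget.

Forgetting may look harmless, since the reasoner supplies a forgotten nogood again whenever a candidate violates it. Proof complexity shows that clause deletion can be costly \citep{bn,bbi,elffers}, but only for solvers whose memory holds formulas derived in a given proof system. A solver with a black box has other options. It can exploit negative answers, store fingerprints, or keep directions for finding a nogood again in place of the nogood itself.

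This paper shows that none of these options removes the cost. For every memory size $m$ with $n\le m\le 2^{\delta n^{1/5}}$, we construct tight HMKNF-KBs with $n$ atoms whose ontologies consist of at most $m^c$ negative clauses. Here $c$ and $\delta$ are absolute positive constants. A variant of \emph{CDNL} that consults the reasoner on complete candidates, minimizes its nogoods, and never forgets decides them with at most $nm^c+1$ calls, whatever its search heuristic. A black-box algorithm with $m$ bits of memory and $2^{\delta n^{1/5}}$ calls does essentially no better than a coin toss. Both bounds count calls and not computation time, and our constant $c$ is very large.

The ontology is built in levels, and the axioms of each level can be reached only with secret labels learned on the level below. Such labels are familiar from memory-bound functions in cryptography \citep{dnw,dkw}. The new difficulty is that $m\ge n$. A model carries labels for every level, and the solver has room for many models, so no single route to the last level is hard to store. We therefore provide exponentially many routes, made of polynomially many shared pieces. A large stock of pieces passes from level to level, because the pieces support one another. A small stock falls apart into separate routes, most of which are blocked at the next level.

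Section~\ref{sec:conflict} introduces the class of knowledge bases and gives the upper bound. Section~\ref{sec:hard} constructs the hard instances. Section~\ref{sec:memory} proves the lower bound, and also identifies a case in which forgetting costs only quasi-polynomially many calls. We close with related and future work.

\section{Preliminaries}

\runin{Hybrid MKNF Knowledge Bases:}
We follow the notation of \citet{kinahan}. An HMKNF-KB $\K=(\pro,\ont)$ has a ground rule base $\pro$ and an ontology $\ont$ with first-order translation $\pi(\ont)$. We only need propositional atoms and rules $h\leftarrow\neg a$, which stand for $\mathbf{not}\,a\supset\mathbf{K}h$.

In a nonempty set $M$ of interpretations, $\mathbf{K}\phi$ holds if $\phi$ is true in all members, and $\mathbf{not}\,\phi$ holds otherwise. The set $M$ is an \emph{MKNF model} of $\K$ if it satisfies $\mathbf{K}\pi(\ont)$ and the rules, and no proper superset $M'$ does so when $\mathbf{K}$ is evaluated in $M'$ and $\mathbf{not}$ in $M$.

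The atoms of $\pro$ whose predicates occur in $\ont$ form the set $\KA(\ont)$. For $S\subseteq\KA(\ont)$, let $OB_{\ont,S}=\{\pi(\ont)\}\cup S$. We call $S$ \emph{consistent} if $OB_{\ont,S}$ is. The \emph{dependency graph} has edges from head atoms to positive body atoms. It also has an edge from $a$ to $b$ if some consistent $S$ with $a\notin S$ satisfies $OB_{\ont,S}\models a$ and $OB_{\ont,S\setminus\{b\}}\not\models a$. If this graph is acyclic, $\K$ is \emph{tight}.

\runin{Entailment Nogoods:}
A \emph{call} $\Ent(S)$ returns $\{\bot\}$ if $S$ is inconsistent. Otherwise it returns all literals over $\KA(\ont)$ that follow from $OB_{\ont,S}$. A \emph{nogood} is a set of signed variables that no solution may contain. An inconsistent set $S$ yields the positive entailment nogood
\[
\gamma^+_{\ont}(\bot,S)=\{\mathbf{F}\beta_{\ont}(\bot)\}\cup\{\mathbf{T}a\mid a\in S\}.
\]
The variable $\beta_{\ont}(\bot)$ is false in every solution, so this nogood excludes all candidates that contain $S$.

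\runin{Black-Box Solvers:}
Our model limits only the information that is carried from one call to the next.

\begin{definition}
A deterministic \emph{$(m,T)$-solver} has a state in $\{0,1\}^m$, with a fixed initial value, and works in rounds $t=1,\dots,T$. In round $t$ it calls $\Ent(S)$, where $S$ is a function of $t$ and the state. Its next state is a function of $t$, the state, and the answer. Its verdict on whether $\K$ has an MKNF model is a function of the last state. These functions are arbitrary and may depend on $\pro$ and $\KA(\ont)$. A randomized $(m,T)$-solver is a probability distribution over deterministic ones.
\end{definition}

\section{Conflict Knowledge Bases}\label{sec:conflict}

Our knowledge bases use the rules only to guess and the ontology only to forbid.

\begin{definition}
A \emph{conflict KB} has $n$ atoms, divided into \emph{pairs} $\{a^0,a^1\}$. Its rules are $a^0\leftarrow\neg a^1$ and $a^1\leftarrow\neg a^0$ for each pair. Its ontology is a conjunction of axioms $\neg\bigwedge C$, where the sets $C$ of atoms are called \emph{conflicts}. Every pair is a conflict. A \emph{choice} is a set with exactly one atom from each pair.
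\end{definition}

A set $S$ is consistent exactly when it contains no conflict. In that case, the interpretation that makes just $S$ true satisfies $OB_{\ont,S}$, so no atom outside $S$ is entailed. Hence entailment takes polynomial time, and the answer to $\Ent(S)$ is determined by the consistency of $S$ and of the $n$ sets $S\cup\{a\}$.

\begin{lemma}\label{lem:models}
The dependency graph of a conflict KB has no edges. The KB has an MKNF model if and only if some choice is consistent.
\end{lemma}

\begin{proof}
No rule has a positive body, and no consistent set entails a further atom. So there are no edges.

The atoms known in an MKNF model form a consistent set. It contains at most one atom of each pair, and the rules force at least one. Conversely, let $S$ be a consistent choice and let $M$ be the set of all models of $OB_{\ont,S}$. The atoms known in $M$ are those of $S$, so $M$ satisfies the rules. If $M'\supseteq M$ satisfies $\mathbf{K}\pi(\ont)$ and the rules with $\mathbf{not}$ evaluated in $M$, then all of $S$ is known in $M'$. Thus $M'=M$.
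\end{proof}

The \emph{retentive solver} is the following lazy variant of \emph{CDNL}. It selects any choice that violates no tracked nogood, and reports that there is no model if none remains. If one call shows that the choice is consistent, it reports a model. Otherwise it tries to drop the atoms one at a time, obtains a minimal inconsistent subset $C$, tracks $\gamma^+_{\ont}(\bot,C)$ permanently, and repeats. Minimization of this kind is standard for external sources \citep{ekrw}, and so is the following bound.

\begin{proposition}\label{prop:retentive}
The retentive solver decides every conflict KB with $n$ atoms and $N$ conflicts using at most $nN+1$ calls and $O(nN)$ bits between calls.
\end{proposition}

\begin{proof}
Correctness follows from Lemma~\ref{lem:models}. Each rejected choice costs $1+n/2\le n$ calls. It yields a minimal inconsistent set, which is a conflict that was not tracked before.
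\end{proof}

At the other extreme, trying every choice takes $O(n)$ bits and $2^{n/2}$ calls. The question is whether few calls and little memory can be had together.

\section{The Hard Knowledge Bases}\label{sec:hard}

Let $g$ be a large integer and let $g^5\le m\le 2^g$. Asymptotic statements refer to $g\to\infty$ and are uniform in $m$. We set
\[
d=5120,\quad s=m^3,\quad q=m^{5d},\quad \rho=q^{1-d/2},\quad R=4d+3g,\quad L=6g+1 .
\]

A random $d$-regular graph has second eigenvalue $\lambda_2\le 2\sqrt{d-1}+1<d/10$ with probability $1-o(1)$ \citep{friedman}. Fix a simple $d$-regular graph $H$ on $g$ vertices with $\lambda_2\le d/10$. For every vertex set $W$, the number of edges between $W$ and its complement satisfies \citep{alon}
\begin{equation}\label{eq:cut}
e(W,\overline W)\ \ge\ (d-\lambda_2)\,\frac{|W|\,|\overline W|}{g}\ \ge\ 0.9\,d\,\frac{|W|\,|\overline W|}{g}.
\end{equation}
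In particular, $H$ is connected.

\subsection{Tokens and Threads}

The routes of the introduction are the codewords of a Tanner code on $H$ \citep{tanner,sipser} with random local codes. The pieces are the local codewords.

\begin{definition}
A \emph{symbol} is a pair $(e,x)$, where $e$ is an edge of $H$ and $1\le x\le q$. A \emph{word at $v$} is a set of $d$ symbols, one for each edge at the vertex $v$. Every word is \emph{drawn} independently with probability $\rho$. A drawn word is a \emph{token} if every other drawn word at the same vertex differs from it on more than $d/5$ edges.

Two tokens at adjacent vertices are \emph{partners} if they have the same symbol on the joining edge. A \emph{thread} is a set of $g$ tokens, one at each vertex, in which tokens at adjacent vertices are partners.
\end{definition}

Each word also has an independent \emph{coin} for each level $j=1,\dots,L$. The coin makes the word \emph{dead at level $j$} with probability $8/g$, and \emph{alive at level $j$} otherwise. A thread \emph{survives} if all its tokens are alive at all levels.

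\begin{lemma}\label{lem:random}
With probability $1-o(1)$, both of the following hold.
\begin{enumerate}
\item[(a)] Every set $A$ of at most $3s$ tokens uses at least $(d/2-2)|A|$ distinct symbols.
\item[(b)] Some thread survives.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A set of $a\le 3s$ words that uses too few symbols is described by a list of $(d/2-2)a$ symbols, together with a vertex and $d$ list positions for each word. The probability that some such set is drawn is at most
\[
(dgq)^{(d/2-2)a}\,\bigl(g(da)^d\bigr)^a\,\rho^a\ \le\ \bigl((3d^2gs)^d/q\bigr)^a\ \le\ m^{-da},
\]
because $3d^2g\le m$. The sum over $a\ge1$ is $o(1)$.

(b) A word is alive at all levels with probability $\theta=(1-8/g)^L\ge e^{-49}$. An assignment of symbols to the edges of $H$ determines a word at each vertex. Let $X$ count the assignments all of whose words are drawn and alive at all levels. A vertex set $U$ touches at least $d|U|/2$ edges. So two independent uniform assignments have the same words on $U$ with probability at most $q^{-d|U|/2}$, and
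\[
\frac{\E[X^2]}{\E[X]^2}\ \le\ \sum_U q^{-d|U|/2}(\theta\rho)^{-|U|}\ =\ \Bigl(1+\frac1{\theta q}\Bigr)^g\ =\ 1+o(1).
\]
By Chebyshev's inequality, $X>\E[X]/2$ with probability $1-o(1)$.

Let $X'$ count those among these assignments in which some word is not a token. At most $2^dq^{d/5}$ words at a vertex differ from a given one on at most $d/5$ edges. Hence $\E[X']\le g\,2^dq^{d/5}\rho\,\E[X]=o(\E[X])$. By Markov's inequality, $X'<X$ with probability $1-o(1)$.
\end{proof}

\subsection{A Test for Threads}

We would like a token to advance to the next level only as part of a whole thread. One axiom per thread would be too many, so we use a bounded number of rounds of singleton arc consistency \citep{debruyne} instead.

\begin{definition}
For a set $A$ of tokens, $\prune(A)$ consists of the tokens of $A$ that have a partner in $A$ at every neighboring vertex. For a token $u$, let $A^u$ be $A$ without the tokens that lie at the vertex of $u$ and differ from $u$. We say that $u$ \emph{passes in $A$} if $u\in\prune^R(A^u)$.

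A token of a thread $X\subseteq A$ is \emph{private} in $A$ if it lies in no other thread contained in $A$. The thread is \emph{isolated} in $A$ if at least $8g/9$ of its tokens are private.
\end{definition}

The operator $\prune$ is monotone and preserves every thread. Thus all tokens of a thread in $A$ pass in $A$. For small sets, the converse almost holds.

\begin{lemma}\label{lem:isolation}
Assume Lemma~\ref{lem:random}(a). Every set $A$ of at most $3s$ tokens has a subset $E$ with $|E|\le|A|/32$ and the following property. If $u\notin E$ passes in some $A'\subseteq A$, then $u$ lies in a thread that is contained in $A'$ and isolated in $A$.
\end{lemma}

\begin{proof}
Let $B_i=\prune^i(A)$. Suppose first that $|B_{i+1}|<(1-1/d)|B_i|$ for all $i<4d$. Then $E=B_{4d}$ has size at most $e^{-4}|A|\le|A|/32$ and contains every token that passes in a subset of $A$, so we are done. Otherwise, fix $h<4d$ with $|B_{h+1}|\ge(1-1/d)|B_h|$, and let $B=B_h$.

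\smallskip\emph{The set $E$.}
A \emph{slot} is a token of $B$ together with one of its symbols. The slot is \emph{unmatched} if no token of $B$ at the other end of the edge has that symbol. It is \emph{plain} if exactly one token of $B$ at each end has the symbol. All other slots are \emph{crowded}. Let $x$ slots be unmatched and $y$ be crowded. Unmatched slots belong to tokens of $B\setminus B_{h+1}$, so $x\le|B|$.

Let each symbol used by $B$ divide a unit weight equally among its slots. A plain slot receives $1/2$, an unmatched slot at most $1$, and a crowded slot at most $1/3$. By Lemma~\ref{lem:random}(a),
\[
(d/2-2)|B|\ \le\ d|B|/2+x/2-y/6 .
\]
Therefore $y\le15|B|$, and at most $16|B|$ slots are not plain.

Link two tokens of $B$ if they share the symbol of a plain slot, and call the connected components \emph{sheets}. Let $E$ be the union of the sheets $Y$ with more than $d|Y|/10$ slots that are not plain. Then $|E|\le160|B|/d\le|A|/32$.

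\smallskip\emph{The test follows a sheet.}
Let $u\notin E$ pass in $A'\subseteq A$, and put $Z_i=\prune^i((A')^u)\subseteq B_i$. Then $u\in B$. Let $Y$ be its sheet. Following partners from $u\in Z_R$ along paths of $H$ shows that
\begin{equation}\label{eq:nonempty}
Z_i\text{ has a token at every vertex, for all } i\le h+2g+1,
\end{equation}
because $H$ has diameter less than $g$ and $h+2g+1\le R-g+1$.

Let $w\in Y$ be $t$ links away from $u$. We claim that for $i\ge h+t$, the set $Z_i$ has no token other than $w$ at the vertex of $w$. For $t=0$ this is the definition of $(A')^u$. Suppose it holds for $w$, and let $w'$ be linked to $w$. For $i\ge h+t$, a token of $Z_{i+1}$ at the vertex of $w'$ lies in $B$ and must be a partner of $w$. The link comes from a plain slot, so this token is $w'$. This proves the claim.

If two tokens of $Y$ lie at one vertex, then two such tokens are within $g$ links of $u$. Indeed, either all of $Y$ is within $g$ links, or the pigeonhole principle applies to the $g+1$ nearest tokens. By the claim, $Z_{h+g}$ would then be empty at that vertex, contrary to \eqref{eq:nonempty}. So $Y$ occupies a set $W$ of exactly $|Y|$ vertices, and $Z_{h+g}$ coincides with $Y$ on $W$.

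Each edge leaving $W$ gives a slot of $Y$ that is not plain. Since $u\notin E$, we have $e(W,\overline W)\le d|W|/10$. Now \eqref{eq:cut} gives $|\overline W|\le g/9$.

\smallskip\emph{The test completes the sheet to a thread.}
For $i\ge h+g$, let $U_i\subseteq\overline W$ be the set of vertices at which $Z_i$ has at least two tokens. If $U_i\ne\emptyset$, then \eqref{eq:cut} gives $e(U_i,\overline{U_i})\ge0.8\,d|U_i|$. So some $v\in U_i$ has at least $4d/5$ neighbors outside $U_i$. The tokens of $Z_{i+1}$ at $v$ all agree on the edges to these neighbors. Distinct tokens at $v$ differ on more than $d/5$ edges, so $v\notin U_{i+1}$. It follows that $U_{h+2g}=\emptyset$.

By \eqref{eq:nonempty}, both $Z_{h+2g}$ and $Z_{h+2g+1}$ have exactly one token at each vertex. They are therefore equal and form a thread $X$, with $Y\subseteq X\subseteq A'$.

\smallskip\emph{The thread is isolated.}
Let $X'\subseteq A$ be a thread that meets $Y$. Pruning preserves threads, so $X'\subseteq B$. A token has only one partner in $B$ across a plain slot. Hence $X'$ contains all of $Y$, and in particular $u$. The token $u$ also passes in $A$, so the argument above shows that $\prune^{h+2g}(A^u)$ is a single thread. It contains both $X$ and $X'$, and so $X'=X$. Thus the $|Y|\ge8g/9$ tokens of $Y$ are private.
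\end{proof}

\subsection{The Ontology}

The ontology runs the test $L$ times and discards dead tokens after each run.

\runin{Registers:}
A \emph{register} has a set of values. Unless it is an input, it also has \emph{parents} and a partial function from their values to its own. Below, $v$ and $z$ range over the vertices of $H$.

The \emph{level registers} are $(j,v)$ for $0\le j\le L$. Their values are the tokens at $v$, and those with $j=0$ are the inputs. The \emph{test registers} are $(j,z,i,v)$ for $0\le j<L$ and $0\le i\le R$. Their values are the pairs $(u,w)$ of a token at $z$ and a token at $v$. The functions are as follows.
\begin{itemize}
\item Register $(j,z,0,v)$ has parents $(j,z)$ and $(j,v)$, and maps their values $u$ and $w$ to $(u,w)$. If $v=z$, there is one parent, and $u$ is mapped to $(u,u)$.
\item Register $(j,z,i+1,v)$ has as parents $(j,z,i,v)$ and the registers $(j,z,i,v')$ for the neighbors $v'$ of $v$. It copies the value $(u,w)$ of the first parent if every other parent has a value $(u,w')$ with $w'$ a partner of $w$. Otherwise it is undefined.
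\item Register $(j+1,z)$ has the parent $(j,z,R,z)$. It maps $(u,w)$ to $u$ if $u$ is alive at level $j+1$, and is undefined otherwise.
\end{itemize}
We order the registers so that parents come first.

\runin{Labels:}
A \emph{fact} is a register together with one of its values. Its \emph{owner} is the token $u$ if the value is $u$ or $(u,w)$. We code each word by $\lceil d\log_2q\rceil$ bits. The \emph{label} of an input fact is the code of its value. The label of any other fact is the code of its value followed by a \emph{secret} of $10g$ bits. Secrets are uniform and independent of one another and of the coins.

Each register has its own pair of atoms $\{a^0,a^1\}$ for each bit position of its labels. A string of the right length is thus represented by a set with one atom per position. A set of atoms \emph{spells} the string in that register if it contains this set.

\runin{Conflicts:}
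The conflict KB $\K^1$ has the following conflicts.
\begin{enumerate}
\item Every pair of atoms $\{a^0,a^1\}$.
\item For each input register, the representation of every string that is not a label.
\item For each other register and each tuple of values of its parents, let $G$ be the union of the representations of the parents' labels. If the function is undefined on the tuple, then $G$ is a conflict. Otherwise $G\cup\{a\}$ is a conflict for each atom $a$ of the register that is not in the representation of the result's label.
\end{enumerate}
The conflict KB $\K^0$ has, in addition, the representation of every label of every register $(L,v)$ as a conflict.

\begin{example}
To illustrate item 3 on a small scale, take a parent with one bit position and atoms $a^0,a^1$. Let its child have three positions, with atoms $b^0_i,b^1_i$ for $i=1,2,3$. Suppose that the function is undefined on $0$ and sends $1$ to a value with label $101$. The conflicts are $\{a^0\}$, $\{a^1,b_1^0\}$, $\{a^1,b_2^1\}$, and $\{a^1,b_3^0\}$. The answer to $\Ent(\{a^1\})$ contains $\neg b_1^0$, $\neg b_2^1$, and $\neg b_3^0$. So a solver that presents the labels of the parents learns the label of the child.
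\end{example}

\begin{lemma}\label{lem:kb}
There are absolute constants $c_0,c\ge1$ such that $\K^0$ and $\K^1$ have at most $c_0g^5$ atoms and at most $m^c-m$ conflicts. The KB $\K^0$ has no MKNF model. If some thread survives, then $\K^1$ has one.
\end{lemma}

\begin{proof}
There are $O(LRg^2)=O(g^4)$ registers, and labels have $O(g+\log m)=O(g)$ bits. An input register contributes at most $2q^d$ conflicts of the second kind. Any other register has at most $q^{2d(d+1)}$ tuples of parent values, each contributing $O(g)$ conflicts. This gives the bounds.

By induction on the order of the registers, a choice that is consistent in $\K^1$ spells a label in every register. It is then inconsistent in $\K^0$. Now let a surviving thread have the token $u_v$ at $v$. Give $(j,v)$ the value $u_v$ and $(j,z,i,v)$ the value $(u_z,u_v)$. These values respect all functions, so the choice that spells their labels is consistent in $\K^1$. Lemma~\ref{lem:models} completes the proof.
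\end{proof}

\section{Solving with Bounded Memory}\label{sec:memory}

Pad $\K^0$ and $\K^1$ with unused pairs so that they have $n$ atoms, where $n\le m$. In the next two subsections, up to Theorem~\ref{thm:main}, we fix tokens that satisfy Lemma~\ref{lem:random}(a), and a deterministic $(m,2^g)$-solver that runs on $\K^1$. Probabilities are over the coins and the secrets.

\subsection{Episodes}

For each $h\le g$, split the $2^g$ rounds into consecutive \emph{blocks} of length $2^h$. An \emph{episode} is a block together with a state in which the solver is started at the beginning of the block. This state is fixed in advance, and so is independent of the coins and secrets. There are fewer than $2^{g+1+m}$ episodes. In every block, the actual run coincides with one of them.

\runin{Exposure:}
We follow an episode from its start and expose the random data as they are needed. Each call is replaced by its $n+1$ consistency checks. A set that contains a pair is inconsistent, and nothing is exposed for it. Any other set $S$ spells at most one string in each register. For such a set we treat the registers other than the inputs in order, as follows.
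\begin{enumerate}
\item If $S$ spells labels in all parents, we \emph{evaluate} the function on their values. For a level register, this reads one coin. If the result is defined, we expose its label, and the resulting fact is \emph{seen}.
\item If $S$ spells a string that begins with the code of a fact not yet seen, we expose whether this string is the label of the fact. If it is, the fact becomes seen, and we call it \emph{guessed}.
\end{enumerate}
The exposed data determine all conflicts contained in $S$. They therefore determine the answers and the calls that follow.

Let $\mu$ be the number of facts guessed in the episode, and call their owners \emph{spoiled}. Labels that the solver remembers from before the block count as guesses when they are used without being derived again. For $j\ge1$, let $A_j$ be the set of tokens seen as values of registers $(j,v)$. This set grows during the episode, and we mean its final value unless we say otherwise.

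Whether a check spells or produces a given fact does not depend on earlier checks. Hence, in the actual run, the set $A_j$ of a block is the union of the sets $A_j$ of its two halves.

\begin{lemma}\label{lem:derived}
Let $u$ be unspoiled and let $1\le j<L$. Whenever an evaluation reads the coin of $u$ for level $j+1$, the token $u$ passes in the current $A_j$. If $u\in A_{j+1}$, then such an evaluation has taken place and $u$ is alive at level $j+1$.
\end{lemma}

\begin{proof}
Every seen fact with owner $u$ was first produced by an evaluation. By induction on $i$, if $(u,w)$ has been seen in $(j,z,i,v)$, then $w\in\prune^i(A_j^u)$ for the current $A_j$. The coin is read only after some $(u,w)$ has been seen in $(j,z,R,z)$. Then $w=u$, because $A_j^u$ has no other token at $z$. The second statement holds because $u$ was not guessed in $(j+1,z)$.
\end{proof}

\runin{Trials:}
For the analysis only, we expose some coins early. Let $1\le j<L$. Whenever a token enters $A_j$, we go in a fixed order through the threads that have just become subsets of $A_j$. If such a thread has at least $g/2$ tokens whose coins for level $j+1$ are still unexposed, we expose these coins. This is a \emph{$j$-trial}. It \emph{succeeds} if all these tokens are alive at level $j+1$.

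Given everything exposed before it, a trial succeeds with probability at most
\begin{equation}\label{eq:trial}
(1-8/g)^{g/2}\le e^{-4}<1/50 .
\end{equation}
Distinct $j$-trials expose the coins of disjoint subsets of $A_j$, so there are at most $2|A_j|/g$ of them. Let $\sigma_j$ be the number that succeed. The next lemma shows that a small stock of tokens shrinks over two levels, unless there are many guesses or many successful trials.

\begin{lemma}\label{lem:shrink}
Let $1\le j\le L-2$. In any episode with $|A_j|\le2s$ and $\mu\le s$,
\[
|A_{j+2}|\ \le\ |A_j|/8+(g+5)\mu+g\sigma_j .
\]
\end{lemma}

\begin{proof}
Let $D$ be the set of spoiled tokens and let $A=A_j\cup D$. Then $|A|\le3s$, and $A_{j+1}\subseteq A$ by Lemma~\ref{lem:derived}. Take $E\subseteq A$ from Lemma~\ref{lem:isolation} and put $F=E\cup D$. Privacy and isolation refer to $A$ in what follows.

Each token of $A_{j+2}\setminus F$ passes in $A_{j+1}$, and so lies in an isolated thread contained in $A_{j+1}$. We count these threads. At most $3|F|/g$ of them have $g/3$ or more private tokens in $F$. Let $X$ be one of the others. It has at least $8g/9-g/3\ge g/2$ private tokens outside $F$.

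Let $u$ be such a token. As $u\in A_{j+1}$, some evaluation reads its coin for level $j+1$. At the first such evaluation, $u$ passes in the current $A_j$. By Lemma~\ref{lem:isolation}, the current $A_j$ contains a thread through $u$. This thread is $X$, because $u$ is private. So $X$ became a subset of $A_j$ before any evaluation read this coin. No $j$-trial of another thread exposes the coin, again because $u$ is private. It follows that $X$ had a $j$-trial.

If this trial failed, it exposed a token of $X\subseteq A_{j+1}$ that is dead at level $j+1$. By Lemma~\ref{lem:derived}, that token is spoiled. Trials expose disjoint sets, so there are at most $\sigma_j+\mu$ such threads $X$. Altogether,
\[
|A_{j+2}|\ \le\ |F|+g\bigl(3|F|/g+\sigma_j+\mu\bigr)\ =\ 4|F|+g\sigma_j+g\mu .
\]
It remains to insert $|F|\le(|A_j|+\mu)/32+\mu$.
\end{proof}

\subsection{The Lower Bound}

We apply Lemma~\ref{lem:shrink} twice. First, the time needed to see more than $s$ tokens doubles with every two levels. Second, once the whole run sees at most $s$ tokens of some level, their number falls to zero on the levels above.

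\begin{lemma}\label{lem:last}
With probability at least $1-2^{1-g}$, the whole run has $A_L=\emptyset$.
\end{lemma}

\begin{proof}
Fix an episode. It makes at most $2^g(n+1)n/2\le2^{3g}$ comparisons in step 2 of the exposure. The secret of an unseen fact is uniform among the strings not yet ruled out. So each comparison succeeds with conditional probability at most $1/(2^{10g}-2^{3g})\le2^{-9g}$, and
\begin{equation}\label{eq:guess}
\Pr[\mu\ge t]\le2^{-6gt}\qquad\text{for all integers }t\ge1 .
\end{equation}
For a fixed $j$, let $\sigma$ count the successes among the first $\lfloor4s/g\rfloor$ of the $j$-trials. By \eqref{eq:trial},
\[
\E[e^{\sigma}]\le\bigl(1+(e-1)/50\bigr)^{4s/g}\le e^{0.14s/g},
\qquad\text{so}\qquad
\Pr[\sigma>s/(2g)]\le e^{-0.36s/g}\le e^{-m^2}.
\]

Let $\mathcal{G}$ be the event that every episode has $\mu<m$ and has $\sigma\le s/(2g)$ for every $j$, and that the whole run makes no guess at all. The whole run is a single episode, since its initial state is fixed. By \eqref{eq:guess} and a union bound,
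\[
\Pr[\neg\mathcal{G}]\ \le\ 2^{g+1+m}\bigl(2^{-6gm}+Le^{-m^2}\bigr)+2^{-6g}\ \le\ 2^{1-6g}.
\]

\smallskip\emph{Doubling.}
Assume $\mathcal{G}$ and let $1\le j\le L-2$. An episode with $|A_j|\le2s$ has at most $4s/g$ of the $j$-trials. So Lemma~\ref{lem:shrink} gives
\begin{equation}\label{eq:half}
|A_j|\le2s\quad\Longrightarrow\quad|A_{j+2}|\le s/4+(g+5)m+s/2\le s .
\end{equation}
We show by induction on $h\le g$ that each block of length $2^h$ in the actual run has $|A_{2h+1}|\le s$. A single check sees at most two facts per register, so a single call sees at most $(n+1)n\le s$ facts. This settles $h=0$. A block of length $2^{h+1}$ has $|A_{2h+1}|\le2s$ by the hypothesis for its halves, and hence $|A_{2h+3}|\le s$ by \eqref{eq:half}.

Thus the whole run has $|A_{2g+1}|\le s$. By \eqref{eq:half} again, it has $|A_j|\le s$ for all odd $j$ from $2g+1$ to $L$.

\smallskip\emph{Extinction.}
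Now consider only the whole run, without conditioning on $\mathcal{G}$. Put $a_j=\min(|A_j|,s)$, and let $\sigma_j'$ count the successes among the first $\lfloor2s/g\rfloor$ of the $j$-trials. At most $2a_j/g$ of these trials take place. Whether a trial takes place is settled before its coins are exposed, so \eqref{eq:trial} gives $\E[g\sigma_j']\le\E[a_j]/25$.

Let $j$ be odd with $2g+1\le j\le L-2$. On $\mathcal{G}$ we have $\mu=0$, $|A_j|=a_j$, and $\sigma_j=\sigma_j'$. Lemma~\ref{lem:shrink} then gives $a_{j+2}\le a_j/8+g\sigma_j'$. Since $s\le2^{3g}$,
\[
\E[a_{j+2}]\ \le\ \Bigl(\frac18+\frac1{25}\Bigr)\E[a_j]+s\Pr[\neg\mathcal{G}]\ \le\ \frac{\E[a_j]}{4}+2^{1-3g}.
\]
After $2g$ such steps, $\E[a_L]\le2^{3g}4^{-2g}+2^{2-3g}\le2^{1-g}$. The lemma follows by Markov's inequality.
\end{proof}

\begin{theorem}\label{thm:main}
There are constants $c,\delta>0$ with the following property. Let $n$ be even and sufficiently large, and let $m$ and $T$ be integers with $n\le m\le2^{\delta n^{1/5}}$ and $T\le2^{\delta n^{1/5}}$. Then there is a distribution on conflict KBs with $n$ atoms and at most $m^c$ conflicts such that:
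\begin{enumerate}
\item the retentive solver decides each of these KBs with at most $nm^c+1$ calls;
\item every randomized $(m,T)$-solver gives the correct verdict with probability at most $1/2+o(1)$, where the error term depends only on $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $c_0$ and $c$ from Lemma~\ref{lem:kb}. Let $g=\lfloor(n/c_0)^{1/5}\rfloor$ and $\delta=c_0^{-1/5}/2$. Then $g^5\le m\le2^g$ and $T\le2^g$. Draw the words, coins, and secrets, and output $\K^0$ or $\K^1$ with equal probability, padded to $n$ atoms. Padding adds fewer than $m$ conflicts. Item 1 is Proposition~\ref{prop:retentive}.

For item 2, averaging lets us assume that the solver is deterministic, and idle rounds let us assume that $T=2^g$. A consistency check has different results in $\K^0$ and $\K^1$ only if its set contains no pair and spells a label in some register $(L,v)$. Such a check makes $A_L$ nonempty. Hence, if the run on $\K^1$ has $A_L=\emptyset$, the run on $\K^0$ is identical to it.

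By Lemmas~\ref{lem:random}, \ref{lem:kb}, and \ref{lem:last}, with probability $1-o(1)$ the two runs are identical, while $\K^1$ has an MKNF model and $\K^0$ has none. The verdict is then correct for exactly one of the two.
\end{proof}

\begin{corollary}\label{cor:poly}
For every integer $k\ge1$, there are tight HMKNF-KBs with $n$ atoms and Horn ontologies of size $n^{O(k)}$ on which the retentive solver makes $n^{O(k)}$ calls, while any black-box solver with $n^k$ bits and error probability at most $1/3$ makes $2^{\Omega(n^{1/5})}$ calls in the worst case.
\end{corollary}

For a conflict KB, the nogoods of \citet{kinahan} range over $O(n)$ variables, so each takes $O(n)$ bits. Their final model check amounts to one consistency check, and the dependency graph carries no information. Corollary~\ref{cor:poly} therefore applies to \emph{CDNL} under any policy that keeps the tracked nogoods and the other search data within a fixed polynomial in $n$.

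The proof also covers a reasoner that explains each inconsistency by returning the first conflict contained in the set, in some fixed order that puts the pairs first. This is because the exposure determines all conflicts in a set that contains no pair.

\subsection{Few Nogoods of Both Signs}

Theorem~\ref{thm:main} bounds the number of conflicts, which give rise to positive entailment nogoods. The negative entailment nogoods of \citet{kinahan} arise, in a conflict KB, from complements of consistent sets. If the maximal consistent sets are also few, then the cost of forgetting is at most quasi-polynomial. The argument adapts those of \citet{eh} and \citet{fk}.

\begin{proposition}\label{prop:both}
One deterministic solver with $O(n^2)$ bits decides all conflict KBs with $n$ atoms. It makes $n^{O(\log^2N)}$ calls whenever there are at most $N\ge2$ minimal inconsistent sets and at most $N$ maximal consistent sets.
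\end{proposition}

\begin{proof}
Let $f$ be the monotone Boolean function that is true on the inconsistent sets. A \emph{restriction} fixes the membership of some atoms. Constant functions have \emph{rank} $0$. A nonconstant function has rank at most $k\ge1$ if some atom can be fixed one way to give rank at most $k-1$, and the other way to give rank at most $k$. By induction, restrictions do not increase rank.

The minimal DNF and CNF of $f$, and of each of its restrictions, have at most $N$ members each. Consider a nonconstant restriction. Every set satisfies a term or falsifies a clause, so some term or clause has at most $\ell=\log_2(2N)$ atoms. It meets every member of the other family, and so one of its atoms occurs in at least a $1/\ell$ fraction of them. Fixing this atom one way removes those members, and neither way enlarges either family. The function is constant once a family is empty. Hence $f$ has rank at most $2\ell\ln N+1$.

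To \emph{explore} a restriction $\tau$ with budget $k$, check the least and the greatest set that $\tau$ allows. If the results agree, then $f$ is constant under $\tau$ and the exploration succeeds. If moreover these sets are consistent and $\tau$ allows a choice, report a model. If the results differ and $k\ge1$, explore with budget $k-1$ each way of fixing one more atom. At the first success, fix that atom the opposite way in $\tau$ and start over with budget $k$. In all other cases, fail.

A successful exploration has covered all sets allowed by $\tau$, and rank at most $k$ guarantees success. An exploration makes $n^{O(k+1)}$ calls and stores $O(n)$ bits at each of at most $n+1$ recursion levels. The solver explores the empty restriction with budgets $0,1,2,\dots$ until it succeeds. If it has reported no model by then, there is none.
\end{proof}

\section{Related and Future Work}

Learning nogoods from a black box goes back, in answer set programming, at least to \citet{efkr}. Satisfiability with hidden clauses is also studied in the trial-and-error model of \citet{bei}, where the cost is the number of trials and the computation time. Theorem~\ref{thm:main} can be read as a memory lower bound for a problem of this kind.

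The usual tool for studying clause deletion is proof complexity. \citet{bn} prove exponential trade-offs for resolution in sublinear space, and \citet{elffers} carry such trade-offs over to a detailed model of clause learning. \citet{bbi} and \citet{bnt} obtain superpolynomial trade-offs in superlinear space. Recently, \citet{degr} proved superpolynomial lower bounds for all tree-like semantic systems with a bounded number of possible lines. In all of these results, what is stored is a logical consequence of the input. Theorem~\ref{thm:main} drops this assumption, allows errors, and gives an exponential bound for every fixed polynomial memory size.

The price is the black box. For algorithms that read their input directly, known time--space bounds for decision problems are only slightly superlinear \citep{bssv}. A version of Corollary~\ref{cor:poly} for solvers that read the list of conflicts would separate logarithmic space from NP.

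The closest results for unrestricted algorithms use other oracles. \citet{dnw} and \citet{dkw} label a fixed graph with a random oracle and reduce memory-bounded algorithms to pebbling. Our secret labels, and the charging of remembered labels as guesses, come from that work. The doubling argument resembles that of \citet{paul}. Encoding a fixed graph with one register per vertex, however, gives nothing once the memory can hold all $n$ atoms. Lemmas~\ref{lem:isolation} and \ref{lem:shrink} overcome this. In convex optimization, \citet{marsden} and \citet{blanchard} show that less memory than cutting-plane methods use forces more oracle calls, which is the continuous counterpart of our question. Finally, propagation from one fixed symbol is used for list recovery of expander codes by \citet{hemenway}, and the second moment computation in Lemma~\ref{lem:random} is of the kind used by \citet{xu}.

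Two quantitative questions remain. The exponent $1/5$ is what our construction gives, and we do not claim that it is optimal. Also, in terms of the number $N$ of conflicts, our bound holds for memory $N^{1/c}$, where $c$ is of order $d^3$, while $O(nN)$ bits always suffice. It would be interesting to know whether memory $N^{1-\varepsilon}$ already forces exponentially many calls.

\section{Conclusion}

With black-box access to the ontology, no policy for forgetting entailment nogoods can both stay within a fixed polynomial amount of memory and remain polynomially close, in the number of calls, to keeping every minimized nogood. This holds for tight knowledge bases with Horn ontologies, where loop nogoods play no role, and no other data structure or use of randomness avoids it. A worst-case guarantee of this kind must let the memory grow with the ontology, restrict the ontology, as in Proposition~\ref{prop:both}, or use more of the ontology than its answers to entailment calls.

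\begin{thebibliography}{99}\small

\bibitem[Alon and Milman(1985)]{alon}
N.~Alon and V.~D. Milman. 1985. $\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators. \emph{Journal of Combinatorial Theory, Series B} 38(1).

\bibitem[Beame et~al.(2016)]{bbi}
P.~Beame, C.~Beck, and R.~Impagliazzo. 2016. Time-space trade-offs in resolution: Superpolynomial lower bounds for superlinear space. \emph{SIAM Journal on Computing} 45(4).

\bibitem[Beame et~al.(2003)]{bssv}
P.~Beame, M.~Saks, X.~Sun, and E.~Vee. 2003. Time-space trade-off lower bounds for randomized computation of decision problems. \emph{Journal of the ACM} 50(2).

\bibitem[Beck et~al.(2013)]{bnt}
C.~Beck, J.~Nordstr\"om, and B.~Tang. 2013. Some trade-off results for polynomial calculus. In \emph{Proc.\ STOC}.

\bibitem[Bei et~al.(2013)]{bei}
X.~Bei, N.~Chen, and S.~Zhang. 2013. On the complexity of trial and error. In \emph{Proc.\ STOC}.

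\bibitem[Ben-Sasson and Nordstr\"om(2011)]{bn}
E.~Ben-Sasson and J.~Nordstr\"om. 2011. Understanding space in proof complexity: Separations and trade-offs via substitutions. In \emph{Proc.\ ICS}.

\bibitem[Blanchard(2024)]{blanchard}
M.~Blanchard. 2024. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. In \emph{Proc.\ FOCS}.

\bibitem[de~Rezende et~al.(2026)]{degr}
S.~F. de~Rezende, D.~Engstr\"om, Y.~Ghannane, and K.~Risse. 2026. Superpolynomial length lower bounds for tree-like semantic proof systems with bounded line size. arXiv:2604.28172.

\bibitem[Debruyne and Bessi\`ere(1997)]{debruyne}
R.~Debruyne and C.~Bessi\`ere. 1997. Some practicable filtering techniques for the constraint satisfaction problem. In \emph{Proc.\ IJCAI}.

\bibitem[Dwork et~al.(2005)]{dnw}
C.~Dwork, M.~Naor, and H.~Wee. 2005. Pebbling and proofs of work. In \emph{Proc.\ CRYPTO}.

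\bibitem[Dziembowski et~al.(2011)]{dkw}
S.~Dziembowski, T.~Kazana, and D.~Wichs. 2011. One-time computable self-erasing functions. In \emph{Proc.\ TCC}.

\bibitem[Ehrenfeucht and Haussler(1989)]{eh}
A.~Ehrenfeucht and D.~Haussler. 1989. Learning decision trees from random examples. \emph{Information and Computation} 82(3).

\bibitem[Eiter et~al.(2012)]{efkr}
T.~Eiter, M.~Fink, T.~Krennwallner, and C.~Redl. 2012. Conflict-driven ASP solving with external sources. \emph{Theory and Practice of Logic Programming} 12(4--5).

\bibitem[Eiter et~al.(2018)]{ekrw}
T.~Eiter, T.~Kaminski, C.~Redl, and A.~Weinzierl. 2018. Exploiting partial assignments for efficient evaluation of answer set programs with external source access. \emph{Journal of Artificial Intelligence Research} 62.

\bibitem[Elffers et~al.(2016)]{elffers}
J.~Elffers, J.~Johannsen, M.~Lauria, T.~Magnard, J.~Nordstr\"om, and M.~Vinyals. 2016. Trade-offs between time and memory in a tighter model of CDCL SAT solvers. In \emph{Proc.\ SAT}.

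\bibitem[Fredman and Khachiyan(1996)]{fk}
M.~L. Fredman and L.~Khachiyan. 1996. On the complexity of dualization of monotone disjunctive normal forms. \emph{Journal of Algorithms} 21(3).

\bibitem[Friedman(2008)]{friedman}
J.~Friedman. 2008. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Memoirs of the American Mathematical Society} 195(910).

\bibitem[Gebser et~al.(2012)]{gebser}
M.~Gebser, B.~Kaufmann, and T.~Schaub. 2012. Conflict-driven answer set solving: From theory to practice. \emph{Artificial Intelligence} 187--188.

\bibitem[Hemenway and Wootters(2018)]{hemenway}
B.~Hemenway and M.~Wootters. 2018. Linear-time list recovery of high-rate expander codes. \emph{Information and Computation} 261.

\bibitem[Kinahan et~al.(2024)]{kinahan}
R.~Kinahan, S.~Killen, K.~Wan, and J.-H. You. 2024. On the foundations of conflict-driven solving for hybrid MKNF knowledge bases. arXiv:2408.09626.

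\bibitem[Marsden et~al.(2022)]{marsden}
A.~Marsden, V.~Sharan, A.~Sidford, and G.~Valiant. 2022. Efficient convex optimization requires superlinear memory. In \emph{Proc.\ COLT}.

\bibitem[Motik and Rosati(2010)]{motik}
B.~Motik and R.~Rosati. 2010. Reconciling description logics and rules. \emph{Journal of the ACM} 57(5).

\bibitem[Paul and Tarjan(1978)]{paul}
W.~J. Paul and R.~E. Tarjan. 1978. Time-space trade-offs in a pebble game. \emph{Acta Informatica} 10.

\bibitem[Sipser and Spielman(1996)]{sipser}
M.~Sipser and D.~A. Spielman. 1996. Expander codes. \emph{IEEE Transactions on Information Theory} 42(6).

\bibitem[Tanner(1981)]{tanner}
R.~M. Tanner. 1981. A recursive approach to low complexity codes. \emph{IEEE Transactions on Information Theory} 27(5).

\bibitem[Xu and Li(2000)]{xu}
K.~Xu and W.~Li. 2000. Exact phase transitions in random constraint satisfaction problems. \emph{Journal of Artificial Intelligence Research} 12.

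\end{thebibliography}

\end{document}
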